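# The price of a jump for locally adaptive estimation methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local change point detection (LCP), local model selection (LMS) and stagewise aggregation (SA) satisfy essentially the same pointwise oracle inequalities. This paper asks how much squared loss each of them accumulates after a jump of the parameter, and how this depends on the ratio $1+\delta$ of consecutive interval lengths. In the Gaussian model with $T$ observations and the best critical values, a jump costs of order $\log T\,\log(2/\delta)$ for LMS and, for $\delta$ above a small negative power of $T$, of order $\delta^{-1}\log T$ for LCP and SA. As $\delta\to0$, the cost for LMS is asymptotically $\log^2T-\log_+^2(T\delta^2)$. Thus admitting all interval lengths loses a logarithmic factor that no critical values can recover. For fixed $\delta$, all three methods compete with the best step function at the optimal charge of order $\log T$ per piece. This holds for arbitrary predictable parameters and extends to exponential families.

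**AMS 2000 subject classifications:** Primary 62M10; secondary 62G05, 62G20.

**Keywords and phrases:** Adaptive estimation, Lepski's method, Stagewise aggregation, Switching regimes, Cumulative risk, Stability, Oracle.

## Introduction

A time series with structural breaks is often treated by fitting a constant parameter on a recent interval chosen from the data. Three procedures of this kind are LCP (Mercurio and Spokoiny, 2004; Spokoiny, 2009), LMS (Lepski, 1990; Katkovnik and Spokoiny, 2008) and SA (Belomestny and Spokoiny, 2007). Elagin (2008) gave them a common theory, compared them by simulation on switching regimes, and found no clear winner. His theorems concern a single time point, whereas his simulations measure the error along the whole series.

The pointwise theory bounds the squared error $a$ steps after a jump by a multiple of $(\log T)/a$. The logarithm is in general unavoidable at a single point (Lepski, 1990; Brown and Low, 1996). Global bounds are usually obtained by integrating pointwise ones (Lepski, Mammen and Spokoiny, 1997), which here gives $\log^2T$ per jump. This calculation makes no distinction between LMS on a geometric sequence of intervals and LMS on all intervals. Huang and Wang (2025), who bound the regret of a related rule up to logarithmic factors, introduce the geometric sequence to save computation. Reiß, Rozenholc and Cuenod (2009) observed that Lepski's rule stops too late near a jump when applied to medians.

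Other methods are known to pay only $\log T$ per jump. They include penalized least squares on the whole sample (Lebarbier, 2005; Boysen et al., 2009) and, for bounded data, sequential mixtures (Shamir and Merhav, 1999; Hazan and Seshadhri, 2009). Under sub-Gaussian noise, Gafni, Iyengar and Zeevi (2026) obtain order $S\log T$ for a restarted CUSUM forecaster when the mean is a deterministic step function with $S$ pieces. They also prove a lower bound of order $S\log(T/S)$ for every forecaster. Chatterjee and Goswami (2022) allow an arbitrary deterministic mean and obtain an oracle inequality with leading constant one, with a penalty of order at least $\log^2T$ per piece.

We determine which of these two orders applies to the pointwise procedures. The answer depends on the grid of intervals. With a fixed ratio $1+\delta$, all three pay $\log T$, which improves the integrated pointwise bound by a logarithmic factor. The proof gives an oracle inequality in which the parameter may be any predictable process and the competing step function may depend on the sample path. As the grid is refined, all three procedures deteriorate, whatever their critical values. LMS loses a factor $\log(2/\delta)$, while LCP and SA lose $1/\delta$.

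For LMS the mechanism is simple. At time $a$ after a unit jump, it accepts intervals that reach up to about $\sqrt{a\log T}$ points beyond the jump. The full grid always contains such an interval. A geometric grid has spacing about $\delta a$, and seldom contains one once $a$ exceeds $\delta^{-2}\log T$. The main work is to retain this gain when jumps are clustered and of arbitrary sizes.

Section 1 fixes the model and Section 2 defines the procedures. Section 3 shows how large the critical values must be. Section 4 proves the upper bounds, and Section 5 gives the matching lower bounds and the exact asymptotics. Two lemmas are proved in the Appendix.

## 1. Model and set-up

### 1.1. Cumulative loss

Let $Y_1,\dots,Y_T$, $T\ge2$, be adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the law of $Y_t$ belongs to a natural exponential family and has mean $\theta_t$. Write $\varepsilon_t=Y_t-\theta_t$, and let $\mathcal K$ be the Kullback–Leibler divergence. Except in Section 4.4, the family is Gaussian with unit variance, so that $\mathcal K(x,y)=(x-y)^2/2$.

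For estimates $\hat\theta(t)$ based on $Y_1,\dots,Y_t$ we study
$$\mathcal L=\sum_{t=1}^T(\hat\theta(t)-\theta_t)^2 .$$
If $\hat\theta(t)$ is used to forecast $\theta_{t+1}$, the total squared error is at most $2\mathcal L+2\sum_t(\theta_{t+1}-\theta_t)^2$.

A sequence $f\in\mathbb R^T$ splits into $S=S(f)$ maximal constant pieces $(s_i,s_{i+1}]$, where $0=s_0<\dots<s_S=T$. The *age* of $t\in(s_i,s_{i+1}]$ is $a(t)=t-s_i$.

For any sequence $x$, let $\bar x_N=\bar x_N(t)$ be its mean over $(t-N,t]$, and let $\bar x_{n,w}$ be its mean over $(t-w,t-n]$. For $n<w$ define the standardized contrast
$$U_{n,w}x=\sqrt{\frac{nw}{w-n}}\,(\bar x_n-\bar x_w)=\sqrt{\frac{n(w-n)}{w}}\,(\bar x_n-\bar x_{n,w}).$$

Throughout, $L=\log T$ and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, constants depend only on the kernel parameter $b$ of Section 2.3.

### 1.2. Size of the noise

Put $\varepsilon_t=0$ outside $\{1,\dots,T\}$ and $W(u)=\sum_{t\le u}\varepsilon_t$. Define
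$$D(s,m)=\max_{|u-s|\le m}|W(u)-W(s)|,\qquad \Xi=\max_{0\le s\le T}\ \sum_{m=1,2,4,\dots}\frac{D(s,m)^2}{m}.$$
Lemma 2 in the Appendix shows that, for all intervals and contrasts,
$$\bar\varepsilon_N^{\,2}\le 2\Xi/N,\qquad |U_{n,w}\varepsilon|\le2\sqrt\Xi, \tag{1}$$
that for every $s$
$$\sum_{a=1}^{T-s}\ \max_{N\ge a/4}\bar\varepsilon_N(s+a)^2\le256\,\Xi, \tag{2}$$
and that
$$\mathbf P\{\Xi>C(L+x)\}\le e^{-x},\qquad x\ge0. \tag{3}$$

## 2. Adaptive estimation methods

**Condition 1 (Growth of the intervals).** *For some $\delta\in[1/T,1]$, the interval lengths satisfy $N_{k+1}=\lceil(1+\delta)N_k\rceil$. Except in Section 4.4, $N_1=1$.*

This condition is assumed throughout. It gives $N_{k+1}\le2N_k$, and $\delta=1/T$ yields all lengths up to $T$.

At time $t$ the weak estimates are $\tilde\theta_k=\bar Y_{N_k}(t)$. Each procedure starts from $\hat\theta_1=\tilde\theta_1$ and computes
$$\hat\theta_k=\gamma_k\tilde\theta_k+(1-\gamma_k)\hat\theta_{k-1},\qquad \gamma_k\in[0,1],$$
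using critical values $z_k>0$ that do not depend on $t$. It stops at the first step that has $\gamma_k=0$ or needs more than $t$ observations. The preceding index is $\hat k=\hat k(t)$. We set $\hat\theta(t)=\hat\theta_{\hat k}$, and $\hat\theta_k=\hat\theta_{\hat k}$ for $k>\hat k$.

### 2.1. Local change point detection

Let $w=N_{k+1}$. We put $\gamma_k=1$ if
$$n\mathcal K(\bar Y_n,\bar Y_w)+(w-n)\mathcal K(\bar Y_{n,w},\bar Y_w)\le z_k\quad\text{for all }N_{k-1}\le n\le N_k,$$
and $\gamma_k=0$ otherwise. By convention, both ends of the new stretch are tested. In the Gaussian model the left side equals $(U_{n,w}Y)^2/2$.

### 2.2. Local model selection

We put $\gamma_k=1$ if $N_l\mathcal K(\tilde\theta_l,\tilde\theta_k)\le z_l$ for all $l<k$, and $\gamma_k=0$ otherwise.

### 2.3. Stagewise aggregation

Here $\gamma_k=K_{\rm ag}\big(N_k\mathcal K(\tilde\theta_k,\hat\theta_{k-1})/z_k\big)$. The kernel takes values in $[0,1]$, equals one on $[0,b]$ for some $0<b<1$, and vanishes on $[1,\infty)$.

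For LCP and LMS we set $b=1$. The results are expressed through
$$(\rho,\Pi)=\begin{cases}(1,\ \log(2/\delta))&\text{for LMS},\\ (\delta,\ 1/\delta)&\text{for LCP and SA}.\end{cases}$$

## 3. Critical values

Define normalized critical values by $\zeta_k=z_k$ for LMS and LCP, and by $\zeta_k=z_kN_{k-1}/(N_k-N_{k-1})$ for SA. Suppose that $\gamma_2=\dots=\gamma_{k-1}=1$. Then $\gamma_k=1$ provided that
$$\begin{aligned}
\sqrt{N_l}\,|\tilde\theta_l-\tilde\theta_k|&\le\sqrt{2b\zeta_l}\quad(l<k)&&\text{for LMS},\\
|U_{n,N_{k+1}}Y|&\le\sqrt{2b\zeta_k}\quad(N_{k-1}\le n\le N_k)&&\text{for LCP},\\
|U_{N_{k-1},N_k}Y|&\le\sqrt{2b\zeta_k}&&\text{for SA}.
\end{aligned}\tag{4}$$
Each statistic in (4) is at most the sum of its *signal part* and its *noise part*, obtained by replacing $Y$ with $\theta$ and with $\varepsilon$. The noise part is at most $|U_{n,w}\varepsilon|$ for the two lengths $n<w$ involved.

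**Lemma 1 (Necessary size of the critical values).** *Let $\theta_t=0$ for $t\le T/2$, and suppose that $\mathbf E\mathcal L\le\mathcal R$ with $\mathcal R\ge1$. If $T$ exceeds an absolute constant, every critical value used by the procedure satisfies*
$$\zeta_k\ge\log\frac{T}{N_k\mathcal RL^2}.$$

**Proof.** We may assume that $\zeta_k\le L$ and $N_k\le T/L^2$. Fix $t\in(T/4,T/2]$. For LMS, consider the first step whose interval has length $w\ge LN_k$. For LCP and SA, consider step $k$, with $w=N_{k+1}$ and $w=N_k$ respectively. In all cases $w\le2LN_k\le T/4$. Let $E$ be the event that the procedure stops at or before this step.

We claim that, for a standard normal $\xi$,
$$\mathbf P(E)\ge\mathbf P\Big\{|\xi|>\sqrt{2\zeta_k/(1-1/L)}\Big\}\ge cL^{-1/2}e^{-\zeta_k}.$$
For LMS this holds because $\sqrt{N_k}(\bar Y_{N_k}-\bar Y_w)$ has variance at least $1-1/L$. For LCP one split suffices. For SA, the increments $\tilde\theta_j-\tilde\theta_{j-1}$ are independent. Given those with $j<k$, the difference $\tilde\theta_k-\hat\theta_{k-1}$ is the $k$-th increment plus a constant. Such a shift cannot decrease a two-sided centred Gaussian tail, so the claim follows.

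Both $\mathbf 1_E$ and $(\hat\theta(t)-\bar Y_w)\mathbf 1_E$ are shift-invariant functions of the last $w$ observations. They are therefore independent of $\bar Y_w$, and $\mathbf E\hat\theta(t)^2\ge\mathbf P(E)/w$. Summing over $t$ gives $\mathcal R\ge cTe^{-\zeta_k}/(N_kL^{3/2})$, which implies the assertion. □

## 4. Cumulative properties of adaptive estimates

### 4.1. Cumulative stability

The largest bias among the accepted intervals is
$$B_\theta(t)=\max_{k\le\hat k(t)}|\bar\theta_{N_k}(t)-\theta_t|.$$

**Theorem 1 (Cumulative stability).** *Let $\zeta_k\le z$ for all $k$. For each procedure, every sample path and every $f\in\mathbb R^T$,*
$$\sum_tB_\theta(t)^2\le C\big\{\rho^{-2}\|\theta-f\|^2+\Pi\,(z+\Xi)\,S(f)\big\}.$$

**Proof.** Put $v=z+\Xi$. For LMS let $\lambda(N)=\beta(N)=\sqrt{v/N}$. For LCP and SA let
$$\lambda(N)=\frac{\sqrt{v(1+\delta N)}}N,\qquad \beta(N)=\sqrt v\,\min\{(\delta N)^{-1/2},(\delta N)^{-1/4}\}.$$
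These functions decrease, change by a factor of at most two when $N$ is doubled, and satisfy $\rho\beta\le\lambda\le\sqrt2\beta$. We first show that, for $l<k\le\hat k$,
$$|\bar\theta_{N_k}-\bar\theta_{N_{k-1}}|\le C\lambda(N_k),\qquad|\bar\theta_{N_k}-\bar\theta_{N_l}|\le C\beta(N_l). \tag{5}$$

For LMS, both bounds follow from the definition and (1). For LCP, the two end splits place $\tilde\theta_{k-1}$ and $\tilde\theta_k$ within $C\lambda(N_k)$ of $\tilde\theta_{k+1}$. For SA, $\gamma_j>0$ implies
$$|\tilde\theta_j-\hat\theta_j|\le|\tilde\theta_j-\hat\theta_{j-1}|\le C\lambda(N_j).$$
So both procedures have $|\tilde\theta_k-\tilde\theta_{k-1}|\le C\lambda(N_k)$, and (1) gives the first bound in (5).

For the second, sum $\lambda(N_j)$ over $j>l$. The lengths $N_j\ge1/\delta$ contribute at most $C\sqrt{v/\max(1,\delta N_l)}$, by geometric growth. The others contribute at most $C\sqrt v\log_+(1/(\delta N_l))$. This proves (5).

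Now let $g=\theta-f$ and $G(t)=\max_{N\le t}|\bar g_N(t)|$. The Hardy–Littlewood maximal inequality gives
$$\sum_tG(t)^2\le C\|g\|^2. \tag{6}$$
(For maximal functions in the analysis of pointwise selection, see Goldenshluger and Lepski (2014).) Let $\kappa(t)$ be the largest $k\le\hat k$ with $\lambda(N_k)\ge G(t)$, or $1$ if there is none. Up to this index, (5) also holds with $f$ in place of $\theta$. Set
$$B_f(t)=\max_{k\le\kappa(t)}|\bar f_{N_k}(t)-f_t|,$$
and measure ages with respect to $f$.

Lemma 3 in the Appendix, applied with $Z=Cv/\rho$, bounds the sum of $B_f^2$ over ages $a\ge1/\delta$ by $C\Pi vS(f)$. For smaller ages, comparison with the largest $N_l\le a$ gives $B_f\le C\beta(a)$. Since $\sum_{a<1/\delta}\beta(a)^2\le C\Pi v$, we obtain
$$\sum_tB_f(t)^2\le C\Pi vS(f).$$

Finally, if $\kappa<k\le\hat k$, then
$$|\bar\theta_{N_k}-\bar\theta_{N_\kappa}|\le C\beta(N_\kappa)\le C\lambda(N_{\kappa+1})/\rho\le CG/\rho .$$
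Hence $B_\theta\le B_f+CG/\rho$, and (6) completes the proof. □

### 4.2. Risk under propagation

The propagation condition of Elagin (2008), with power $r=1$, implies that for a constant parameter
$$\mathbf E(\hat\theta_k-\tilde\theta_k)^2\le1/N_k\quad\text{for all }k. \tag{7}$$
The next result covers critical values calibrated in this way.

**Theorem 2 (Switching regimes).** *Assume (7) and $\zeta_k\le z$. Let $0=s_0\le\dots\le s_S=T$ be stopping times, with $\theta$ constant on each $(s_i,s_{i+1}]$. Then*
$$\mathbf E\mathcal L\le C\,\Pi\,(z+\log T)\,S.$$

**Proof.** At $t=s_i+a\le s_{i+1}$, let $k^\circ$ be the largest $k$ with $N_{k+1}\le a$, or $1$ if there is none. Then $N_{k^\circ}\ge a/4$. The final estimate is a convex combination of $\hat\theta_{k^\circ}$ and the $\tilde\theta_k$ with $k^\circ<k\le\hat k$. Therefore
$$|\hat\theta(t)-\theta_t|\le|\hat\theta_{k^\circ}-\tilde\theta_{k^\circ}|+B_\theta(t)+\max_{N\ge a/4}|\bar\varepsilon_N(t)|.$$
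On the event $\{s_i+a\le s_{i+1}\}$, the first term equals the same statistic computed from $\varepsilon_{s_i+1},\dots,\varepsilon_{s_i+a}$. These variables are independent standard normal, if for this step we continue the Gaussian noise beyond $T$. Dropping the event and using (7), we bound the expected square by $4/a$, which sums to at most $CL$ per piece. The other two terms are controlled by Theorem 1 with $f=\theta$, by (2), and by $\mathbf E\Xi\le CL$. □

### 4.3. Oracle result

**Theorem 3 (Cumulative oracle inequality).** *There is a constant $C_0$ such that, if $C_0\log T\le\zeta_k\le z$ for all $k$, each procedure satisfies*
$$\mathcal L\le C\min_{f\in\mathbb R^T}\big\{\rho^{-2}\|\theta-f\|^2+\Pi\,z\,S(f)\big\}+R$$
*for every predictable $\theta$. Here $R\ge0$, $\mathbf P\{R>0\}\le1/T$ and $\mathbf ER\le1$.*

**Proof.** Let $\check k$ be the largest $k\le\hat k$ with $\gamma_2=\dots=\gamma_k=1$, and put $M=N_{\check k}$. The final estimate is a convex combination of $\tilde\theta_{\check k},\dots,\tilde\theta_{\hat k}$. Thus
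$$|\hat\theta(t)-\theta_t|\le B_\theta(t)+\nu(t),\qquad\nu(t)=\max_{N\ge M}|\bar\varepsilon_N(t)|.$$
Let $\Omega=\{\Xi\le C_1L\}$. Outside $\Omega$, Theorem 1 and (1) give the assertion with $R=CT^2\Xi\mathbf 1_{\Omega^c}$. By (3), this $R$ has the stated properties if $C_1$ is large. Take $C_0=8C_1/b$, fix $f$, and work on $\Omega$.

By (2), the times with $M\ge a(t)/4$ contribute at most $256\,\Xi S(f)$ to $\sum\nu^2$.

At any other time, $N_{\check k+2}\le4M<a(t)$. Step $\check k+1$ is then carried out, and $f$ is constant on the data that it uses. One of the inequalities (4) fails at this step. Its right side is at least $4\sqrt\Xi$ and its noise part is at most $2\sqrt\Xi$, so its signal part is at least $2\sqrt\Xi$.

That signal part comes from $g=\theta-f$ alone. For LMS it is at most $2G\sqrt M$. For LCP and SA it is at most $4G\sqrt{M/\delta}$, because $w-n\ge\delta n$ and $w\le4M$. Consequently
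$$\nu^2\le2\Xi/M\le8G^2/\rho .$$
Theorem 1 and (6) finish the proof. □

For fixed $\delta$ and $z$ of order $\log T$, the penalty is of order $\log T$ per piece. No restriction is placed on the heights or the spacing of the jumps.

### 4.4. Exponential families

**Theorem 4.** *Fix $\delta$, and let $\theta_t$ take values in a compact interval $\Theta$ in the interior of the set of means of the family. There are constants $C_0,C$, depending on the family, $\Theta$, $\delta$ and $b$, with the following property. If $N_1\ge C_0\log T$ and $C_0\log T\le\zeta_k\le z$, then with probability at least $1-1/T$*
$$\sum_{t=N_1}^T\mathcal K(\theta_t,\hat\theta(t))\le C\min_{f\in\Theta^T}\Big\{\sum_{t=1}^T\mathcal K(\theta_t,f_t)+(z+N_1)S(f)\Big\}.$$

**Proof.** Choose a compact neighbourhood $\Theta'$ of $\Theta$ that is an interval in the interior of the set of means. On it, $\mathcal K(x,y)\asymp(x-y)^2$. Also $\log\mathbf E(e^{u\varepsilon_t}\mid\mathcal F_{t-1})\le Cu^2$ for $|u|\le c$.

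Let $n_0$ be a power of two comparable to a sufficiently large multiple of $L$. Restrict the sum defining $\Xi$ to $m\ge n_0$. Then (1) and (2) remain valid for averages over at least $n_0$ points.

In the proof of Lemma 2, give the two innermost blocks length $n_0$. A block maximum $Q$ at scale $m$ now has conditional tail at most $2e^{-cx^2/m}$ for $x\le m$. Hence, with probability at least $1-1/(2T)$, all block maxima satisfy $Q\le m$. Applying that proof to $\min(Q,m)$ shows that $\Xi\le CL$ with probability at least $1-1/T$.

Every interval averaged by the procedures has length at least $\delta N_1$. For large $C_0$ this exceeds $n_0$, and on the event just described (1) places all these sample means in $\Theta'$. Their convex combinations lie there too. Every test statistic is therefore within constant factors of its Gaussian form.

The deterministic arguments of Theorems 1 and 3 now apply, with changed constants, to all times of age at least $N_1$. (Lemma 3 allows any $N_1$.) At most $N_1S(f)$ times remain, and each has bounded loss. □

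This covers the volatility, Poisson, exponential and Bernoulli models.

## 5. Application to the switching regime model

We return to the Gaussian model. Let $\theta^J$ vanish up to time $\lfloor T/2\rfloor$ and then switch between $0$ and $1$ a total of $J$ times, at spacing $\lfloor T/(2J)\rfloor$. Denote by $\mathcal R_J(\delta)$ the infimum of $\mathbf E\mathcal L$ at this signal over all sequences of critical values. The critical values may thus be tuned to the signal.

### 5.1. Influence of the grid on the three methods

**Theorem 5 (Price of a jump).** *For all sufficiently large $T$ and $1\le J\le T^{1/4}$,*
$$\begin{aligned}
\mathcal R_J(\delta)&\asymp J\log T\,\log(2/\delta)&&\text{for LMS},&& T^{-1}\le\delta\le1,\\
\mathcal R_J(\delta)&\asymp J\,\delta^{-1}\log T&&\text{for LCP and SA},&& T^{-b/40}\le\delta\le1.
\end{aligned}$$

**Proof.** The upper bounds follow from Theorem 3 with $f=\theta^J$ and $\zeta_k=C_0L$.

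For the lower bounds we may assume that $\mathbf E\mathcal L\le\sqrt T$. Put $H=T^{b/30}$. Lemma 1 gives $\zeta_k\ge L/3$ whenever $N_k\le H$. At a fixed time, with probability at least $1-H^2T^{-b/12}=1-o(1)$,
$$\max_{n<w\le H}|U_{n,w}\varepsilon|\le\sqrt{bL/6}.$$

Consider an age $a\le H/8$ after an upward jump. Choose $u$ with $16\sqrt a\le u\le a$, and let $w_0\le4a$ be the first grid length that is at least $a+u$. Suppose that the signal parts of all statistics (4), up to the step of length $w_0$, are at most $\sqrt{bL/6}$. On the event above, all these steps have $\gamma_k=1$. The estimate is then a convex combination of means $\bar Y_N$ with $N\ge a+u$.

In any stretch ending just before an upward jump, at least half of the signal values are zero. Thus $1-\bar\theta_N\ge u/(4a)$ for all these $N$. Doob's inequality for the reverse martingale $\bar\varepsilon_N$ gives
$$\mathbf P\Big\{\max_{a\le N\le t}|\bar\varepsilon_N|>\frac u{8a}\Big\}\le\frac{64a}{u^2}\le\frac14 .$$
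Under our supposition, therefore,
$$\mathbf E(\hat\theta(t)-\theta_t)^2\ge\frac{u^2}{128a^2}. \tag{8}$$

For LCP and SA the signal parts are at most $\sqrt{w-n}\le\sqrt{8\delta a+2}$. So (8) holds with $u=a$ for $256\le a\le cL/\delta$, and each upward jump costs at least $cL/\delta$.

For LMS, all $\bar\theta_N$ with $N\le w_0$ lie in $[a/w_0,1]$. The signal parts are then at most
$$\frac{w_0-a}{\sqrt a}\le\frac{u+2\delta a+1}{\sqrt a}. \tag{9}$$
Taking $u=a$ for $256\le a\le cL$ gives a cost of at least $cL$. We can also take $u=\sqrt{aL}/10$ for
$$L\le a\le\min\{L/(100\delta^2),\,H/8\},$$
and then (8) gives $cL/a$ at each such age. Since $\delta\ge1/T$, the two ranges together contribute at least $cL\log(2/\delta)$.

There are at least $J/2$ upward jumps, which proves both lower bounds. □

### 5.2. Exact price for local model selection

**Theorem 6.** *For LMS, if $T\to\infty$ and $1/T\le\delta\to0$, then*
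$$\mathcal R_1(\delta)=(1+o(1))\big\{\log^2T-\log_+^2(T\delta^2)\big\}.$$

For example, $\delta=T^{-\gamma}$ with $0<\gamma\le1/2$ gives $4\gamma(1-\gamma)\log^2T$, and the full grid gives $\log^2T$.

**Proof.** Put $x=\min\{2\log(1/\delta),L\}$, so that $x\to\infty$. The expression in braces is
$$\Phi=\int_0^x2(L-v)\,dv\ge xL .$$
Fix a small $\eta>0$.

*Upper bound.* Take $z_l=\log(T/N_l)+\eta L$. We may work on $\Omega=\{\Xi\le C_1L\}$, since by (1) and (3) its complement contributes $O(1)$ to the risk.

Call a rejection at a length $N_k\le a(t)$ a false alarm. It requires $|\bar\varepsilon_{N_l}-\bar\varepsilon_{N_k}|>\sqrt{2z_l/N_l}$ for some $l<k$, and the loss is then at most $CL/N_l$.

The sequence $(\bar\varepsilon_N)_{N\le t}$ has the law of Brownian motion at the times $1/N$. Cover $[1,T]$ by $O(L^2)$ intervals $[m,(1+1/L)m]$. A false alarm with $N_l$ in such an interval forces the Brownian range on $[0,1/m]$ to exceed
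$$m^{-1/2}\Big(\sqrt{2\log(T/m)+2\eta L}-1\Big).$$
By Gaussian concentration, the range on $[0,1]$ exceeds $2+y$ with probability at most $e^{-y^2/2}$. The event in question therefore has probability at most $(m/T)T^{-\eta+o(1)}$. Summing over the intervals and over $t$ shows that false alarms cost $o(1)$.

Without a false alarm, the error is at most $B_\theta(t)+\nu_0(t)$, where $\nu_0=\max_{N\ge a/2}|\bar\varepsilon_N|$. By (2), $\sum\nu_0^2=O(L)$. Before the jump $B_\theta=0$. After it, if $N_l$ is the largest grid length not exceeding $a$, then
$$B_\theta\le\min\big\{1,\ \sqrt{2z_l/N_l}+2\nu_0\big\}.$$
The ages $a\le L$ contribute at most $L$ to $\sum B_\theta^2$. For $L<a\le L/\delta^2$ we have $N_l=(1-o(1))a$. The sum of $2z_l/N_l$ over these ages is thus at most $(1+o(1))(\Phi+2\eta Lx)$.

For $a>L/\delta^2$, let $N$ be the first grid length above $a$. We have $B_\theta\le C\sqrt{L/N}$, and a nonzero $B_\theta$ is at least $(N-a)/N$. So at most $C\sqrt{LN}$ ages contribute for each $N$. Their total contribution is at most
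$$CL^{3/2}\sum_{N_k>L/\delta^2}N_k^{-1/2}\le CL .$$
Since $L=o(\Phi)$, Minkowski's inequality bounds the risk by $(1+2\eta+o(1))\Phi$.

*Lower bound.* We may assume that the risk is at most $L^3$. Lemma 1 then gives $z_l\ge\log(T/(N_lL^5))$. Consider the ages after the jump with
$$a_1:=L/\eta^2\le a\le a_2:=\min\{\eta^4L/\delta^2,\ T^{1-\eta}\}.$$
Put $y=\sqrt{2\log(T/a)}\ge\eta\sqrt L$ and $u=(1-4\eta)y\sqrt a\le2\eta a$, and define $w_0$ as before. By (9), the signal parts up to $w_0$ are at most $(1-2\eta)y+1$. The corresponding thresholds $\sqrt{2z_l}$ are at least $y-1$ for large $T$.

The maximal inequality on dyadic blocks shows that, with probability at least $1-CLe^{-\sqrt L/4}$,
$$\max_{N\le t}\sqrt N\,|\bar\varepsilon_N|\le L^{1/4}.$$
On this event the length $w_0$ is accepted, and
$$|\hat\theta(t)-1|\ge\frac u{a+u}-\frac{L^{1/4}}{\sqrt a}\ge(1-7\eta)\frac y{\sqrt a}.$$
For large $T$ we have $\log(a_2/a_1)\ge(1-2\eta)x$. Hence
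$$\sum_{a_1\le a\le a_2}\frac{y^2}a\ge(1-2\eta)\Phi-2x\log a_1-O(1)=(1-2\eta-o(1))\Phi .$$
Letting $\eta\to0$ completes the proof. □

## Conclusion

Geometric growth of the intervals improves statistical accuracy. At a fixed ratio, LCP, LMS and SA all pay the optimal order $\log T$ for a jump. On fine grids all three pay more, and LMS is better than the other two by a factor of order $1/(\delta\log(2/\delta))$. The lower bounds are proved for the Gaussian model. We have not determined the leading constants at a fixed ratio, so the results do not rank the methods on a particular grid such as the ratio $1.4$ used by Elagin (2008).

## Appendix

**Lemma 2 (Noise bounds).** *Statements (1)–(3) hold.*

**Proof.** For an interval of length $N$, take a dyadic $m\in[N,2N)$. The squared sum of the noise over the interval is at most $m\Xi$. This gives the first part of (1), and the second follows from the two-sample form of $U_{n,w}$.

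If $N\ge a/4$, take a dyadic $m\in[4N,8N)$. Then $m\ge a$ and $|\bar\varepsilon_N(s+a)|\le16D(s,m)/m$. The left side of (2) is therefore at most
$$256\sum_a\sum_{m\ge a}D(s,m)^2/m^2\le256\,\Xi .$$

For (3), fix $s$. Divide the time axis into the blocks $(s,s+1]$ and $(s-1,s]$ at scale $1$, and $(s+m/2,s+m]$ and $(s-m,s-m/2]$ at each dyadic scale $m\ge2$. Let $Q_m^\pm$ be the largest absolute forward partial sums of the noise in the two blocks of scale $m$. Then $D(s,m)\le2\sum_{m'\le m}(Q^+_{m'}+Q^-_{m'})$, and Young's convolution inequality gives
$$\sum_mD(s,m)^2/m\le C\sum_{m,\pm}(Q_m^\pm)^2/m .$$
Given the past at the start of its block, each $Q$ has tail at most $2e^{-x^2/(2m)}$. So the conditional mean of $\exp(Q^2/(4m))$ is at most $3$. At most $2\log_2T+4$ blocks meet the sample. Conditioning on them in chronological order bounds the mean of the product by $T^C$. Markov's inequality and a union bound over $s$ prove (3). □

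**Lemma 3 (Accumulated bias).** *Let $N_1\ge1$ be arbitrary, $Z>0$ and $\delta\le\rho\le1$. Suppose that indices $\kappa(t)$, with $N_{\kappa(t)}\le t$, satisfy for all $l<k\le\kappa(t)$*

*(i) $|\bar f_{N_k}-\bar f_{N_l}|\le\sqrt{Z/N_l}$;*

*(ii) $|\bar f_{N_k}-\bar f_{N_{k-1}}|\le\rho\sqrt{Z/N_k}$ whenever $N_k\ge1/\delta$.*

*Then $B_f(t)=\max_{k\le\kappa(t)}|\bar f_{N_k}(t)-f_t|$ satisfies*
$$\sum_{t:\ a(t)\ge\max(N_1,1/\delta)}B_f(t)^2\le CZ\,S(f)\log(2\rho/\delta).$$

**Proof.** Extend $f$ by zero to $t\le0$. The letter $m$ always denotes a power of two. Fix a piece $(s_i,s_{i+1}]$ of length $\ell_i$, and write $t=s_i+a$.

*Step 1: separation of scales.* Put $d_k=\bar f_{N_k}-\bar f_{N_{k-1}}$, which vanishes if $N_k\le a$. The set $\mathcal I_m=\{k\ge2:\ m/2<N_k\le m\}$ has at most $2/\delta$ elements.

Write the largest absolute initial partial sum of the $d_k$ with $k\in\mathcal I_m$, $k\le\kappa(t)$, as $2x_m(a)\sqrt{Z/m}$. Set $x_m(a)=0$ if there are no such $k$, or if the age $a$ does not occur in the asserted sum. By (i), $0\le x_m(a)\le1$. Also $x_m(a)=0$ for $a\ge m$.

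The largest grid length not exceeding $a$ is greater than $a/2$, so (i) gives $B_f\le\sqrt{2Z/a}$. On the other hand, $B_f\le2\sum_mx_m(a)\sqrt{Z/m}$. For numbers $x(a)\in[0,1]$, rearrangement gives $\sum_a x(a)/\sqrt a\le2\sqrt{\sum_a x(a)}$. Multiplying the two bounds on $B_f$ and summing, we obtain
$$\sum_aB_f^2\le CZ\sum_m\sqrt{\mu_m},\qquad\mu_m=\frac1m\sum_ax_m(a)\le\min\{1,\ell_i/m\}. \tag{10}$$
The scales $m>\ell_i$ contribute at most $CZ$. It remains to treat $1/\delta<m\le\ell_i$.

*Step 2: small values of an affine function.* Let $\psi(y)=|y|\mathbf 1\{|y|\le1\}$ and $\phi(y)=\min\{|y|,1/|y|\}$, with $\phi(0)=0$. For all real $p,q$,
$$\frac1n\sum_{u=1}^n\psi(p+qu/n)\le C\{\phi(p)+\phi(q)+1/n\}. \tag{11}$$
Indeed, if $|q|>1$, at most $2n/|q|+1$ terms are nonzero. If $|q|\le1$, all terms vanish unless $|p|\le2$, and then each is at most $4\phi(p)+\phi(q)$.

*Step 3: one scale.* Let $r=r_i(m)$ be the largest of the distances $s_i-s_j$, $j\le i$, that does not exceed $m$. Define
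$$F(u)=\sum_{s_i-u<j\le s_i}(f_j-f_{s_i+1}),$$
with $F(u)=0$ for $u\le0$. Then $\bar f_N(t)-f_t=F(N-a)/N$. On $[r,m]$ we have $F(u)=A+hu$, where $A$ and $h$ depend only on $i$ and $r$.

Fix $k\in\mathcal I_m$, and put $N=N_k$, $N'=N_{k-1}$ and $\Delta=N-N'$. Then $\delta m/4\le\Delta\le2\delta m$. Exclude the at most $2r$ ages for which $N-a$ or $N'-a$ lies in $(0,r)$. For the other ages $a<N$,
$$d_k=\begin{cases}\{A+h(N-a)\}/N,&N'\le a<N,\\[2pt] -\Delta(A-ha)/(NN'),&a<N'.\end{cases}$$
By (ii), only values with $|d_k|\le\tau:=\rho\sqrt{2Z/m}$ enter $x_m$. Set
$$p_m=\frac{|A|}{\rho\sqrt{Zm}},\qquad q_m=\frac{\delta|h|\sqrt m}{\rho\sqrt Z}.$$

Apply (11) to $d_k/\tau$. In the first case take $u=N-a$ and $n=\Delta$, so that $|p|\asymp p_m$ and $|q|\asymp q_m$. In the second take $u=a$ and $n=m$, so that $|p|\asymp\delta p_m$ and $|q|\asymp q_m$. Adding the excluded ages gives
$$\sum_a|d_k|\mathbf 1\{|d_k|\le\tau\}\le C\tau m\Big\{\frac{r+1}m+\phi(p_m)+\phi(\delta p_m)+\phi(q_m)\Big\}.$$
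Summation over $k\in\mathcal I_m$ yields
$$\mu_m\le C\frac\rho\delta\Big\{\frac{r+1}m+\phi(p_m)+\phi(\delta p_m)+\phi(q_m)\Big\}. \tag{12}$$

Call a maximal sequence of consecutive scales with the same $r_i(m)$ a *run*. Along a run, $r$, $A$ and $h$ are fixed. Each nonzero term in the braces of (12) is then at most $C\min\{m/m_*,m_*/m\}^{1/2}$ for some $m_*>0$. Since $\mu_m\le1$, the sum of $\sqrt{\mu_m}$ over a run is at most $C\log(2\rho/\delta)$.

*Step 4: the number of runs.* The following count is in the spirit of the linear bound for well-separated pair decompositions (Callahan and Kosaraju, 1995). If $r_i(m)\ne r_i(m/2)$, then $r_i(m)>m/2$. So piece $i$ has at most $1+2\sum_{m\le\ell_i}r_i(m)/m$ runs.

Now $r_i(m)$ is the sum of the lengths $\ell_j$ with $j<i$ and $s_i-s_j\le m$. For given $j$ and $m$, this condition requires $\ell_j\le m$, and it holds for at most one $i$ with $\ell_i\ge m$. Consequently
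$$\sum_i\sum_{m\le\ell_i}\frac{r_i(m)}m\le\sum_j\sum_{m\ge\ell_j}\frac{\ell_j}m\le2S(f).$$
There are thus at most $5S(f)$ runs in all. Summing (10) over the pieces proves the lemma. □
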